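# The Entropy–MSE Frontier of Adaptive Stochastic Quantization Has Quasi-Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-Constrained Adaptive Stochastic Quantization (ECASQ) fits an unbiased quantizer to a given vector under an entropy budget. It is solved through a Lagrange multiplier, and sweeping the multiplier traces the convex frontier between entropy and Mean Squared Error (MSE). We ask how many quantizers this sweep can visit.

We show that, for vectors of length $d$, the worst-case answer is $d^{\Theta(\log d)}$. More precisely, for $B$-bit integer entries with $B\ge\log_2 d$, it is $2^{\Theta(\min\{B,\log^2 d\})}$. The lower bound embeds two-objective lattice-path problems into one-dimensional data. The same embedding shows that ECASQ with a hard entropy budget is NP-hard, although its Lagrangian relaxation is solvable in polynomial time. Both results hold when the quantization values are chosen among the input entries, with no cap on their number. The hardness persists under arbitrary unbiased rounding.

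## 1 Introduction

Machine learning systems quantize gradients, weights, and caches to save memory and bandwidth. Many of them require the result to be unbiased, and many pass it to a lossless entropy encoder. Ben Basat, Ben-Itzhak, Mitzenmacher, and Vargaftik [1] recently combined these requirements in the ECASQ problem. Given $X\in\mathbb R^d$, a permissible set $P$ of size $p$, a cap $s$, and a budget $b$, it asks for

$$
\min_{Q\subseteq P}\ MSE(Q,X)\qquad\text{subject to}\quad |Q|\le s,\quad H(\widehat X)\le b,\quad \mathbb E[\widehat X]=X .
$$

Their dynamic program (DP) solves the relaxation $\lambda$-ECASQ, which minimizes $MSE(Q,X)+\lambda H(\widehat X)$, in $O(p^2s+d)$ time. As $\lambda$ varies, its solutions form the vertices of a convex polygonal frontier. Time-sharing between neighboring vertices is optimal for every feasible budget [1], so the list of vertices describes the entire tradeoff for $X$. We study how long this list can be.

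**Without entropy coding**, the corresponding list is short. Adaptive Stochastic Quantization (ASQ) trades MSE against $|Q|$, so there is one point per codebook size, and the known DPs [2, 3] compute them all.

**With entropy coding**, the rate is no longer an integer. Multiplier sweeps have long been used for biased quantizers [4]. The experiments of [1] stop refining the sweep once neighboring points are within 5% in error, and no bound on the exact frontier is given. That paper also shows that the relaxation can miss the best single quantizer for a budget, but does not determine the complexity of finding it. The closest hardness result we know, by White and Singal [5], concerns the choice of a rounding distribution for an inner-product objective.

**Parametric shortest paths** are the closest combinatorial setting. In an $n$-vertex graph with edge weights affine in $\lambda$, the shortest-path cost has $n^{O(\log n)}$ pieces, as shown by Gusfield [6]. Matching lower bounds are due to Carstensen [7], Mulmuley and Shah [8], and, for planar graphs, Gajjar and Radhakrishnan [9]. The last two use $O(\log^3 n)$-bit coefficients. These constructions choose edge weights freely. In ECASQ, a single list of numbers determines both objectives, and the transition matrices are Monge [1], so one might expect a much smaller frontier.

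We show that the quasi-polynomial bound is nevertheless attained, already with $O(\log^2 d)$-bit entries, and that this precision is necessary (Theorem 1). We also show that ECASQ is NP-hard (Theorem 2).

**Solution Overview.** We first construct a clustered input for which exponentially many codebooks are optimal, all with the same MSE and entropy. These codebooks correspond to the $\pm1$ walks that return to their starting point.

We then move the entries slightly. Some moves write an arbitrary position-dependent cost into the MSE and leave the entropy unchanged to first order. Others write an arbitrary price for each step into the entropy.

Finally, we choose costs under which the optimal walk spells out the digits of the multiplier. The three-copy recursion used here comes from [7, 8, 9]. We arrange for it to pass on only the *remaining* digits, which keeps the coefficients short enough to match the upper bound at every precision.

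## 2 Preliminaries

Let $X\in\mathbb R^d$ be nonconstant. Entries may repeat, and $d$ counts them with multiplicity. A *codebook* is a finite set $Q$ with $\min Q\le\min X$ and $\max Q\ge \max X$. An entry $x$ between consecutive values $q^-<q^+$ of $Q$ is rounded up with probability $(x-q^-)/(q^+-q^-)$ and down otherwise. Its variance is $(q^+-x)(x-q^-)$, and $D(Q)=MSE(Q,X)$ is the sum of these variances.

Let $f_q$ be the expected number of entries rounded to $q$. Then $H(\widehat X)$ is the entropy of $(f_q/d)_{q\in Q}$ in bits. It is convenient to write

$$
S(Q)=-\sum_{q\in Q}f_q\ln f_q,\qquad J_\kappa(Q)=D(Q)+\kappa S(Q).
$$

Since $H(\widehat X)=(S(Q)/d+\ln d)/\ln2$, minimizing $J_\kappa$ is $\lambda$-ECASQ with $\lambda=\kappa d\ln 2$.

Consider the points $(S(Q),D(Q))$ of all codebooks $Q\subseteq P$ with $|Q|\le s$. Such a point is a *frontier vertex* if, for some $\kappa>0$, it is the only one that minimizes $D+\kappa S$. Unless stated otherwise, $P$ is the set of distinct entries of $X$, which we call *sites* and denote by $P=X$.

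## 3 Counting Frontier Vertices

Let $V(d,B)$ be the largest number of frontier vertices, over all caps $s$ and all inputs with at most $d$ entries from $\{0,\dots,2^B-1\}$.

**Theorem 1.** *For all sufficiently large $d$ and all $B\ge\log_2d$,*

$$
V(d,B)=2^{\Theta(\min\{B,\ \log^2d\})}.
$$

*For real entries, the maximum is $d^{\Theta(\log d)}$. The lower bounds hold for every cap $s\ge d^{1/8}$, including $s=d$.*

We begin with the upper bounds. The first is Gusfield's argument [6], applied to the DP of [1].

**Lemma 1.** *For any $P$ of size $p$, there are at most $(2p^2)^{\lceil\log_2s\rceil}$ frontier vertices. For $B$-bit entries and $P=X$, there are at most $d\cdot4^B$.*

*Proof.* Form a graph whose nodes are a source, a sink, and the increasing pairs from $P$. It has at most $p^2$ nodes. A codebook corresponds to the path through its consecutive pairs, which has at most $s$ edges. Since $f_q$ depends only on $q$ and its neighbors in $Q$, the cost $J_\kappa$ is a sum of edge weights that are affine in $\kappa$.

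Let $T(\ell)$ be the largest number of linear pieces in the cost of the cheapest path with at most $\ell$ edges between two given nodes. Then $T(1)=1$. For a fixed middle node, the sum of two such concave functions is a minimum of at most $2T(\ell)$ lines. Hence $T(2\ell)\le2p^2T(\ell)$, which gives the first bound.

For the second, different vertices have different MSEs, and each MSE is a nonnegative integer smaller than $d\cdot4^B$. ∎

The next three sections prove the lower bound.

## 4 An Input with Many Optimal Codebooks

We look for an input whose costs depend only on the gaps between quantization values. A whole run of values can then slide sideways for free, and its offset acts as a memory.

Let $N$ be a large even integer, and set

$$
h=N^4,\qquad g=h^2,\qquad R=N+4,\qquad L=5N+4 .
$$

The sites form clusters $0,\dots,L$. Cluster $0$ is $\{0\}$, cluster $L$ is $\{Lg\}$, and for $0<t<L$, cluster $t$ is

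$$
\{\,tg+z\ :\ z\in\mathbb Z,\ |z|\le R,\ z\equiv\lfloor t/5\rfloor \pmod 2\,\}.
$$

We call $z$ the *offset* of the site. The multiplicity of each site is the distance between its two neighboring sites, where $-g$ and $(L+1)g$ serve as the missing neighbors at the ends. The multiplicities sum to

$$
d=2(L+1)g=10(N+1)N^8 .
$$

We call this input the *template*.

**Lemma 2.** *Let $Q=\{q_0<\dots<q_k\}$ be a codebook for the template, and put $q_{-1}=-g$ and $q_{k+1}=(L+1)g$. Then, with a constant independent of $Q$,*

$$
f_{q_j}=q_{j+1}-q_{j-1},\qquad D(Q)=\tfrac13\sum_{j=1}^k(q_j-q_{j-1})^3+\mathrm{const}.
$$

*Proof.* If $\varphi$ is continuous and affine between consecutive sites, the trapezoid rule gives

$$
\sum_{x\in X}\varphi(x)=2\int_0^{Lg}\varphi+g\,\bigl(\varphi(0)+\varphi(Lg)\bigr).
$$

Taking $\varphi(x)=\Pr[\widehat x=q_j]$ gives the first formula. For the second, take the piecewise-linear interpolant of $x^2$ on $Q$. On $[q^-,q^+]$ it satisfies $\varphi(x)-x^2=(q^+-x)(x-q^-)$, whose integral is $(q^+-q^-)^3/6$. ∎

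A *bridge* is a sequence $\sigma\in\{\pm1\}^N$ with sum zero. Its positions are $y_i=\sigma_1+\dots+\sigma_i$, so $y_0=y_N=0$. The *bridge codebook* $Q_\sigma$ takes the site of offset $y_i$ from each of the clusters $5i,\dots,5i+4$. It has $5N+5$ values.

In $Q_\sigma$, the gap between clusters $5i-1$ and $5i$ is $g+\sigma_i$, and both of its endpoints have frequency $2g+\sigma_i$. All other gaps are $g$, and all other frequencies are $2g$. Every bridge has $N/2$ steps of each sign. Therefore, all bridge codebooks have the same MSE $D_0$ and the same value $S_0$.

These are the only optimal codebooks over a whole range of multipliers. Skipping a cluster costs too much error, using it twice costs too much entropy, and the remaining choice is decided by making the gaps as even as possible. The following is proved in Appendix A.

**Lemma 3.** *For large $N$ and every $\kappa\in[h^3,4h^3]$, each codebook $Q$ that is not a bridge codebook satisfies $J_\kappa(Q)\ge D_0+\kappa S_0+3g$.*

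## 5 Breaking the Ties

An *objective pair of size $A\ge1$* consists of two functions on bridges,

$$
c(\sigma)=\sum_{i=1}^Nc_i(y_i),\qquad a(\sigma)=\sum_{i=1}^Na_i\sigma_i,
$$

where all $a_i$, and all $c_i(y)$ with $|y|\le N$, are integers of absolute value at most $A$.

Any such pair can be written into the MSE and the entropy by moving the sites. All copies of a site move together, and codebooks move with their sites. Define

$$
\gamma=\frac h{2g}\ln\frac{2g+1}{2g-1}\ \in\ \Big[\frac1{2h^3},\frac1{h^3}\Big].
$$

**Lemma 4.** *There is an absolute constant $C\in\mathbb N$ with the following property for large $N$. Let $(c,a)$ have size $A$, let $\varepsilon\le1/(Ad^C)$ be a power of two, and put $\rho=d^CA^2\varepsilon^2$. In polynomial time, we can move the sites of the template, preserving their order, so that:*

1. *For some $D_1,S_1$ and every bridge $\sigma$,*
$$
|D(Q_\sigma)-D_1-\varepsilon c(\sigma)|\le\rho,\qquad |S(Q_\sigma)-S_1-\varepsilon\gamma a(\sigma)|\le\rho .
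$$
2. *For every $\kappa\in[h^3,4h^3]$, each non-bridge codebook has $J_\kappa$ at least $1$ above that of each bridge codebook.*
3. *After scaling, the entries are nonnegative integers with $O(\log(d/\varepsilon))$ bits.*

*The rational number $D_1$ can be computed, and $S_1$ approximated to any given number of bits, in polynomial time.*

The proof is in Appendix B. It uses two kinds of moves.

- Inside a run of equal offsets, the neighboring frequencies are equal, so shifting mass among them has no first-order effect on the entropy. Moving two adjacent sites toward each other there lowers the MSE of exactly those bridge codebooks that use one of them, up to a common constant. This writes $c$.
- Next to a step, the neighboring frequencies differ by $\sigma_i$. Shifting mass between them writes $a_i\sigma_i$.

## 6 The Lower Bound

It remains to find an objective pair with many optimal bridges. The following is proved in Appendix C.

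**Lemma 5.** *Let $n\ge2$, $m\ge1$, and $N=n(3^m-1)$. There are an objective pair $(c,a)$ of size $N^{O(m)}$ and $n^m$ values $\mu\in[0,1]$ with the following property. For each value, $c+\mu a$ has a unique minimizing bridge, and every other bridge costs at least $1$ more. These $n^m$ minimizers are distinct.*

*Proof of Theorem 1.* The upper bounds follow from Lemma 1, since $p\le d$, we may assume $s\le d$, and $d\cdot4^B\le8^B$.

For the lower bound, take $(c,a)$ from Lemma 5. Since $\sigma_i=y_i-y_{i-1}$, the pair $(c-a,a)$ is also an objective pair of size $N^{O(m)}$. Apply Lemma 4 to it. For each of the $n^m$ values $\mu$, let

$$
\kappa=(1+\mu)/\gamma\in[h^3,4h^3].
$$

By item 1,

$$
\bigl|J_\kappa(Q_\sigma)-D_1-\kappa S_1-\varepsilon\,(c(\sigma)+\mu a(\sigma))\bigr|\le5h^3\rho .
$$

Because $\rho$ is quadratic in $\varepsilon$, some $\varepsilon=N^{-O(m)}$ makes the right-hand side smaller than $\varepsilon/2$. By item 2, the unique optimal codebook is then $Q_\sigma$, where $\sigma$ minimizes $c+\mu a$. Distinct codebooks that are each uniquely optimal give distinct vertices. We thus obtain $n^m$ vertices, for every $s\ge5N+5$, from $10(N+1)N^8$ entries with $O(m\log N)$ bits each.

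Now let $d$ and $B$ be as in the theorem, and write $\Lambda=\min\{B,\log_2^2d\}$. For a small constant $\delta>0$, choose

$$
\nu=\lfloor\delta\log_2d\rfloor,\qquad n=3^\nu,\qquad m=\lceil\delta\Lambda/\log_2d\rceil\le\nu+1 .
$$

Then $N\le3^{2\nu+1}$ and $m\nu\le2\delta\Lambda$. If $\delta$ is small enough, the input has at most $d$ entries of at most $B$ bits, and $5N+5\le d^{1/8}$. The number of vertices is at least $3^{m\nu}=2^{\Omega(\Lambda)}$. ∎

**Distinct entries.** Repetitions are not needed for the bound $d^{\Omega(\log d)}$. Spread the copies of each site over an interval of length $\eta$. For a codebook $\widetilde Q$ of the new input, let $Q$ be the set of original sites that it meets.

As $\eta\to0$, the MSE of $\widetilde Q$ tends to $D(Q)$, and its frequencies, summed within each site, tend to those of $Q$. Hence $S(\widetilde Q)\ge S(Q)-o(1)$, with equality if $\widetilde Q$ uses one copy of each site of $Q$. At each of our finitely many multipliers, the optimal points therefore converge to the original vertex. They remain distinct for small $\eta$.

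## 7 Hardness without Time-Sharing

With time-sharing, a single budget requires only one edge of the frontier. Megiddo's parametric search [10], applied to the DP, finds that edge with polynomially many real operations. Finding the best single quantizer is harder.

**Theorem 2.** *Given an integer vector $X$ and rationals $b,D^*$, it is NP-hard to decide whether some codebook $Q\subseteq X$ has $H(\widehat X)\le b$ and $MSE(Q,X)\le D^*$. The same holds if every entry may use an arbitrary unbiased rounding rule into $Q$.*

For the second claim, we use two facts from [1, Appendix E.3]. Write $\pi_Q=(f_q/d)_{q\in P}$, with $f_q=0$ outside $Q$. The output distribution of any unbiased rule into $P$ is a convex combination $\pi=\sum_Q\theta_Q\pi_Q$ over codebooks $Q\subseteq P$. Moreover, the MSE of that rule is $\sum_Q\theta_QD(Q)$.

*Proof.* We reduce from Partition [11], which asks whether given integers can be assigned signs so that they sum to zero. Pad them with zeros to a list $a_1,\dots,a_N$, where $N$ is even, large, and at least twice their number. The question becomes whether some bridge has $a(\sigma)=0$.

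Apply Lemma 4 to $(-a,a)$, and let $A$ be the size of this pair. Take $\varepsilon$ to be the largest power of two below $A^{-2}d^{-C'}$, for a sufficiently large constant $C'$. Set $D^*=D_1+\rho$. Choose a rational $b$ so that $H(\widehat X)\le b$ is equivalent to $S\le S^*$ for some $S^*\in[S_1+\rho,S_1+2\rho]$. This takes polynomial time, and scaling $X$ to integers only rescales $D^*$.

If $a(\sigma)=0$, then $Q_\sigma$ meets both bounds by item 1.

Conversely, suppose that an unbiased rule meets both bounds, and decompose it as above. By the formula for the entropy of a mixture, its value of $S$ is

$$
\sum_Q\theta_QS(Q)+d\sum_Q\theta_Q\,\mathrm{KL}(\pi_Q\,\|\,\pi).
$$

Let $\kappa=1/\gamma$ and $\eta=(2+3\kappa)\rho$, so that $\eta\le1/2$. The rule has $J_\kappa\le D_1+\kappa S_1+(1+2\kappa)\rho$. Every bridge codebook has $J_\kappa\ge D_1+\kappa S_1-(1+\kappa)\rho$, and every other codebook costs at least $1$ more. Therefore,

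$$
\sum_{Q\text{ non-bridge}}\theta_Q+\kappa d\sum_Q\theta_Q\,\mathrm{KL}(\pi_Q\,\|\,\pi)\le\eta .
$$

The bridge codebooks thus have total weight at least $1/2$, and one of them, $Q_\sigma$, has $\mathrm{KL}(\pi_{Q_\sigma}\|\pi)\le2\eta$. Since $\pi_{Q_\sigma}$ is supported on $Q_\sigma$,

$$
\pi(P\setminus Q_\sigma)\le-\ln\pi(Q_\sigma)\le\mathrm{KL}(\pi_{Q_\sigma}\|\pi)\le2\eta .
$$

Every other bridge codebook puts probability at least $1/d$ outside $Q_\sigma$. It follows that $\theta_{Q_\sigma}\ge1-3d\eta$.

All codebooks have $0\le D\le d^3$ and $-d\ln d\le S\le0$. Hence $D(Q_\sigma)\le D_1+d^{O(1)}\rho$ and $S(Q_\sigma)\le S_1+d^{O(1)}\rho$. By item 1, these inequalities bound $a(\sigma)$ from below and from above, respectively:

$$
|a(\sigma)|\le d^{O(1)}\rho/\varepsilon=d^{O(1)}A^2\varepsilon<1 .
$$

Since $a(\sigma)$ is an integer, it is zero. ∎

**Points missed by the sweep.** Take $a_i=2^i$ in the same construction, so that the values $a(\sigma)$ are distinct. A codebook that dominates $Q_\sigma$ must be a bridge codebook by item 2, and must then have the same value of $a$ by item 1. All $\binom N{N/2}=2^{\Omega(d^{1/9})}$ bridge codebooks therefore give distinct Pareto-optimal points. By Lemma 1, only a vanishing fraction of them are frontier vertices.

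**Scope.** Both theorems concern exact optimization on worst-case inputs, and neither rules out good approximations with a few multipliers. The constants in the exponents of Theorem 1 are not matched. We also leave open whether the bound $d^{O(\log s)}$ is tight for $s=d^{o(1)}$.

## A Proof of Lemma 3

Under a bridge codebook, every entry is within $2R$ of a quantization value, and every gap is at most $g+1$. Thus $D_0=O(dRg)=O(N^2h^4)$. We consider three cases.

**Some cluster is skipped.** This cluster is not an end cluster. It contains at least $2g-4R$ entries, each with variance at least $(g-2R)^2$. Hence $D(Q)\ge g^3=h^6$. Both $S(Q)$ and $S_0$ lie in $[-d\ln d,0]$, so $\kappa|S(Q)-S_0|=O(Nh^5\log N)$. The excess cost is at least $(1-o(1))h^6$.

In the remaining cases, $Q$ meets every cluster. Let $F_t$ be the total frequency of its values in cluster $t$. By Lemma 2, this sum telescopes, and $|F_t-2g|\le4R$. Since $\sum_tF_t=2g(L+1)$, convexity and the inequality $\ln u\le u-1$ give

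$$
0\le\sum_tF_t\ln\frac{F_t}{2g}\le\sum_t\frac{(F_t-2g)^2}{2g}=O(N^3/g).
$$

The same estimate holds for bridge codebooks. Writing $t(q)$ for the cluster of $q$, we get

$$
S(Q)-S_0\ge\sum_{q\in Q}f_q\ln\frac{F_{t(q)}}{f_q}-O(N^3/g),\tag{1}
$$

where every term of the sum is nonnegative.

**Some cluster is used at least twice.** Each value in that cluster has a neighbor in the same cluster, so its frequency is at most $g+2R$. The cluster contributes at least

$$
(2g-4R)\ln\frac{2g-4R}{g+2R}\ge g
$$

to (1). Since $D(Q)\ge0$, the excess cost is at least $h^5-O(N^2h^4)=(1-o(1))h^5$.

**Every cluster is used once.** Write the gap between clusters $t-1$ and $t$ as $g+\delta_t$. Then $\sum_t\delta_t=0$ and $|\delta_t|\le2R$. Moreover, $\delta_t$ is odd exactly for the $N$ indices divisible by $5$. Consequently, $\sum_t\delta_t^2=N$ for bridge codebooks, and $\sum_t\delta_t^2\ge N+4$ for all others. Bridge codebooks also have $\sum_t\delta_t^3=0$. Lemma 2 now gives

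$$
D(Q)-D_0=g\Big(\sum_t\delta_t^2-N\Big)+\frac13\sum_t\delta_t^3\ge4g-O(N^4).
$$

By (1), $\kappa(S(Q)-S_0)\ge-O(hN^3)=-o(g)$.

In all three cases, the excess cost is at least $3g$ for large $N$. ∎

## B Proof of Lemma 4

We first compute derivatives at the template for a fixed bridge codebook. Suppose that a site $x$ of multiplicity $w$ lies strictly between consecutive quantization values $q^-<q^+$. Moving it right transfers frequency from $q^-$ to $q^+$ at rate $w/(q^+-q^-)$. Therefore,

$$
\frac{\partial D}{\partial x}=w(q^-+q^+-2x),\qquad
\frac{\partial S}{\partial x}=\frac{w}{q^+-q^-}\ln\frac{f_{q^-}}{f_{q^+}} .\tag{2}
$$

Below, "const" denotes a quantity that does not depend on $\sigma$.

**Writing the entropy.** For $1\le i\le N$, move the rightmost site of cluster $5i$ by $\varepsilon ha_i/w$, where $w$ is its multiplicity. Its offset exceeds $N$, so it belongs to no bridge codebook. Its encompassing values are $5ig+y_i$ and $(5i+1)g+y_i$, with frequencies $2g+\sigma_i$ and $2g$. By (2), the first-order changes are

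$$
\Delta S=\frac{\varepsilon ha_i}{g}\ln\Big(1+\frac{\sigma_i}{2g}\Big)=\varepsilon\gamma a_i\sigma_i+\mathrm{const},\qquad
\Delta D=2\varepsilon ha_iy_i+\mathrm{const}.\tag{3}
$$

**Writing the MSE.** Consider a site of cluster $5i+2$ with offset $|z|\le N+2$. Both of its neighboring sites are at distance $2$, so its multiplicity is $4$. Moving it changes only the frequencies of the values in clusters $5i+1$, $5i+2$, and $5i+3$. These frequencies all equal $2g$, and their sum is conserved. Hence the derivative of $S$ is zero.

The derivative of $D$ is

$$
8(y_i-z)+4g\,\operatorname{sgn}(z-y_i).\tag{4}
$$

For $z\ne y_i$, this follows from (2). For $z=y_i$, the site is itself a quantization value $q$, and the derivative is

$$
\sum_{x\in X\cap(q-g,\,q)}(x-q+g)\ -\sum_{x\in X\cap(q,\,q+g)}(q+g-x).
$$

By the trapezoid rule, each sum equals $g^2-2g$. The derivative is therefore zero, in agreement with (4).

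By (4), moving the site of offset $z$ right by $\beta_z$ and the site of offset $z+2$ left by $\beta_z$ changes $D$, to first order, by

$$
16\beta_z-4g\beta_z\cdot\mathbf 1\bigl[y_i\in\{z,z+2\}\bigr].
$$

We add these moves over all $z\equiv i\pmod 2$ with $|z|\le N$. We set $\beta_z=0$ for $z<-N$ and define the other values recursively by

$$
\beta_z+\beta_{z-2}=-\frac{\varepsilon}{4g}\bigl(c_i(z)-2ha_iz\bigr).
$$

The resulting change in $D$ is $\varepsilon(c_i(y_i)-2ha_iy_i)+\mathrm{const}$. Together with (3), and summed over $i$, the first-order changes are $\varepsilon c(\sigma)+\mathrm{const}$ in $D$ and $\varepsilon\gamma a(\sigma)+\mathrm{const}$ in $S$. Adding these explicit constants to $D_0$ and $S_0$ defines $D_1$ and $S_1$.

**Bounding the error.** We have $|\beta_z|\le(N+1)(1+2hN)\varepsilon A/(4g)\le\varepsilon A$, and the rightmost sites above have $w\ge h$. No site therefore moves by more than $2\varepsilon A\le1/2$. Throughout the move, the sites stay in $[0,d]$, in the same order, and at least $1$ apart.

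Fix any codebook, viewed as a set of sites. Its MSE is a quadratic polynomial in the site positions. Each frequency is at least $1$ and is a sum of at most $d$ ratios whose denominators are at least $1$. Thus all first and second partial derivatives of $D$ and $S$ are bounded by $d^{O(1)}$.

For a large enough $C$, Taylor's theorem gives item 1. The first-derivative bound shows that $J_\kappa$ changes by at most $d^{O(1)}A\varepsilon\le g$ for every codebook, so item 2 follows from Lemma 3.

Finally, the multiplicity $w$ in (3) takes only two values $w',w''$, according to the parity of $i$. Multiplying all positions by $4gw'w''/\varepsilon$ makes them integers, which gives item 3. ∎

## C Proof of Lemma 5

For $0\le k\le m$, let $e_k=(4n)^{m-k}$ and $N_k=n(3^k-1)$. For digits $r_1,\dots,r_m\in\{0,\dots,n-1\}$, define

$$
\mu_k=\sum_{j>k}r_je_j\in[0,e_k/4).
$$

We use $\mu_0$ as the parameter and rescale it at the end.

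The intended walk is defined recursively. Let $\sigma^0$ be empty. Let $\tau^k\in\{\pm1\}^n$ consist of $r_k$ plus signs followed by minus signs, and set

$$
\sigma^k=(\sigma^{k-1},\ \tau^k,\ \sigma^{k-1},\ -\tau^k,\ \sigma^{k-1}).
$$

This walk has $N_k$ steps, sums to zero, and determines $r_1,\dots,r_k$.

**Claim.** *Let $0\le k\le m$, and let $F,T$ be integers with $T\ge\max\{|F|,1\}$. There is a cost*

$$
\Phi=\sum_{i=0}^{N_k}\bigl(c_i(y_i)+\mu_0\,\ell_i\,y_i\bigr)
$$

*on $\pm1$ walks $y_0,\dots,y_{N_k}$, with integers $\ell_i$ and integer polynomials $c_i$ of degree at most two that do not depend on the digits, such that for all digits and all $|y_0|\le N-N_k$:*

- *the walk with steps $\sigma^k$ costs $4F\mu_ky_0$ plus a function of the digits alone;*
- *every other walk from $y_0$ costs at least $Te_k$ more.*

**The construction.** For $k=0$, take $\Phi=4F\mu_0y_0$. For $k\ge1$, set

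$$
K=4TN^2,\qquad T'=15KN,\qquad(F_1,F_2,F_3)=(F+K,\,-2K,\,K).
$$

Split a walk into three parts of length $N_{k-1}$, separated by two *links* $\tau,\tau'\in\{\pm1\}^n$. Let $v_1=y_0,v_2,v_3$ be the starting positions of the parts, and let $v$ be the position at which the first part ends. All positions have absolute value at most $N$, and $|v_j|\le N-N_{k-1}$.

On part $j$, use the cost given by induction for $(k-1,F_j,T')$. Add the two terms

$$
\Phi_{\mathrm{link}}=2Ke_k\sum_{j=1}^n(2j-1)(\tau_j-\tau'_j),\qquad
\Phi_{\mathrm{out}}=-Fe_k\,(v_2^2-v^2+2nv).
$$

Each step is a difference of consecutive positions, so the total has the required form.

Up to a function of the digits, the total cost is

$$
\Psi=4\mu_{k-1}(F_1v_1+F_2v_2+F_3v_3)+\Phi_{\mathrm{link}}+\Phi_{\mathrm{out}},
$$

plus a penalty of at least $T'e_{k-1}$ for each part whose steps differ from $\sigma^{k-1}$.

**Deviating inside a part.** The three terms of $\Psi$ have absolute values at most $5KNe_{k-1}$, $Kne_{k-1}$, and $3TN^2e_k$. Hence $|\Psi|\le7KNe_{k-1}$ for every walk. A walk that deviates inside a part therefore costs at least $(T'-14KN)e_{k-1}\ge Te_k$ more than the intended walk.

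**Deviating inside a link.** Suppose that all three parts follow $\sigma^{k-1}$. With $u=\sum_j\tau_j$ and $u'=\sum_j\tau'_j$, we have $v=y_0$, $v_2=y_0+u$, and $v_3=y_0+u+u'$. Substituting gives

$$
\Psi=4F\mu_{k-1}y_0+2K\sum_{j=1}^n\vartheta_j(\tau_j-\tau'_j)+\Phi_{\mathrm{out}},\qquad \vartheta_j=(2j-1)e_k-2\mu_{k-1}.
$$

Recall that $\mu_{k-1}=r_ke_k+\mu_k$ and $0\le\mu_k<e_k/4$. Thus $\vartheta_j\le-e_k$ for $j\le r_k$, and $\vartheta_j\ge e_k/2$ for $j>r_k$.

The middle term is therefore minimized only by $\tau=\tau^k$ and $\tau'=-\tau^k$, and any other choice increases it by at least $2Ke_k=8TN^2e_k$. The term $\Phi_{\mathrm{out}}$ varies by at most $6TN^2e_k$. Every deviation thus costs at least $Te_k$.

**The cost of the intended walk.** Here $u=2r_k-n$, so $\Phi_{\mathrm{out}}=-4Fr_ke_ky_0-Fe_ku^2$. The part of the cost that depends on $y_0$ is

$$
4F(\mu_{k-1}-r_ke_k)\,y_0=4F\mu_ky_0 .
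$$

This proves the claim.

Apply it with $k=m$, $F=0$, $T=1$, and $y_0=0$. Put

$$
c(\sigma)=\sum_{i=1}^Nc_i(y_i),\qquad a(\sigma)=e_0\sum_{i=1}^N\ell_iy_i,\qquad\mu=\mu_0/e_0 .
$$

The function $a$ is an integer linear form in $\sigma$. For each of the $n^m$ choices of digits, the bridge $\sigma^m$ minimizes $c+\mu a$ with a margin of at least $e_m=1$, and these bridges are distinct.

Finally, $T$ grows by a factor of $60N^3$ at each of the $m$ levels of the recursion. There are $O(3^m)$ recursive calls, and $e_k\le(4n)^m$. The objective pair therefore has size $N^{O(m)}$. ∎
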